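# No Cheap Gradient Principle for Sketched Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse-mode automatic differentiation (AD) computes the gradient of a function for a constant multiple of the cost of evaluating it exactly. Large computations, however, are often approximated, for instance by sketching, and one would like an approximate gradient for about the price of an approximate value. This is known to be possible for least squares regression. We prove that it is impossible in general. We give a function of $2n$ variables whose value and directional derivatives can be computed to accuracy $\epsilon$ in $O(n\log(n/\epsilon))$ arithmetic operations, while finding any vector with constant correlation to its gradient takes $\Omega(n^2)$ operations. The lower bound is unconditional and allows randomness, branching and arbitrary real constants. Up to a logarithm, it matches the cost of finite differences. We also determine the best accuracy available at each smaller budget, and it is attained by simply differentiating a sketch. The proofs rest on a structure theorem: near a typical point of a large grid, a short arithmetic program learns no more about its input than a low-dimensional linear sketch does.

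## 1 Introduction

Sketching and AD are two general ways to make numerical computation cheaper. Sketching replaces a large problem by a small random image of it. AD obtains all partial derivatives of a program in one backward sweep. A system that uses both needs the two savings to combine. Liao et al. (2020) showed how to combine them for linear least squares (LLS), and suggested that the same might be possible for other sketched computations. Here we ask whether a general principle of this kind exists. We first recall the exact theory and the case of regression, and then show that approximation can remove essentially the whole advantage of reverse mode over forward mode.

### 1.1 The Cheap Gradient Principle

If a rational function of $n$ variables can be evaluated in $s$ arithmetic operations, then its gradient can be evaluated in $O(s)$ operations (Baur and Strassen, 1983). This is the *cheap gradient principle* (Griewank and Walther, 2008). Finite differences and forward mode need about $n$ evaluations instead.

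Applied to a program that only approximates $f$, AD returns the gradient of the approximation, which may be far from $\nabla f$ (Sirkes and Tziperman, 1997). This familiar problem shows that one particular program transformation fails. It does not exclude a better transformation, or a cheap gradient routine written by hand.

### 1.2 Sketched Regression

Sketched regression replaces $\mathrm{LLS}(A,b)=A^\dagger b$ by $\mathrm{LLS}(SA,Sb)$, where $S$ is a random matrix with $m\ll n$ rows. Liao et al. (2020) compare two ways of differentiating it. *Sketch and differentiate* applies AD to the sketched program, and its reverse-mode error involves the large operator $I-S^{\mathrm T}S$. *Differentiate and sketch* starts from the exact derivative formula and sketches only $A^{\mathrm T}A$, which gives a small error.

For regression on an explicitly given matrix, then, a hand-written routine repairs the failure of AD. We show that for other computations no repair exists.

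### 1.3 Our Contributions

We count the operations $+,-,\times,/$ and comparisons at unit cost (Definition 2). Norms are Euclidean unless marked. We write $\cos(a,b)=\langle a,b\rangle/(\|a\|\|b\|)$, taken to be zero if either vector is zero. The letter $C$ denotes an absolute constant.

**Theorem 1.** *For all integers $n,T\ge1$ there are an explicit open set $\Omega\subset\mathbb R^n$ and an explicit function $f(x,v)$ on $\Omega\times[-1,1]^n$, locally a polynomial of degree two, with the following properties.*

*(a) For every $0<\epsilon\le1/2$, a deterministic program evaluates $f$ with error at most $\epsilon\min(1,\|\nabla_vf\|)$ at cost $O((n+T)\log(n/\epsilon))$. The same holds for its derivative in any given unit direction.*

*(b) For every randomized program whose expected cost is at most $s$ throughout the domain, there is an input with $\nabla f\neq0$ at which its output $Y$ satisfies*
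$$\mathbb E\cos^2(Y,\nabla f)\le C\Big(\frac1n+\frac{s+n}{nT}\Big).\tag{1}$$

*(c) The gradient can be computed exactly at cost $O(nT)$.*

Take $T=n$. Values and forward derivatives then have nearly linear cost, even at high accuracy. An estimate with $\|Y-\nabla f\|\le0.9\|\nabla f\|$ has $\cos^2\ge0.19$, so producing one with constant probability costs $\Omega(n^2)$. In addition, we:

- show that sketch and differentiate is optimal for this example at every budget, up to constant factors. The conclusion also applies to a pipeline that ends in a single sketched regression (Corollary 11).
- give a rational function, smooth on all of $\mathbb R^n$, that has a cheap unbiased estimator with bounded relative variance and no branching, and whose gradient still obeys (1) (Lemma 9 and Theorem 12).
- prove the structure theorem behind these bounds (Theorem 6). It applies to randomized approximation, where the classical method of counting connected components fails.

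## 2 Main Results

We begin with the model, which is the algebraic computation tree over the field operations.

**Definition 2.** *A deterministic program is a tree of steps, starting from the input coordinates. A step loads a real constant, applies one of $+,-,\times,/$ to two earlier values, or branches three ways on the sign of an earlier value. A leaf outputs a list of earlier values or the zero vector. Division by zero halts with output zero. The cost of a run is its number of steps. A randomized program is a measurable mixture of deterministic programs.*

Random choices are free, and a program may depend arbitrarily on the problem size.

Throughout this section, $\Gamma\subset\mathbb R$ is a set of $N=2^T$ points. We run programs on
$$x=z+rg,\qquad z\text{ uniform on }\Gamma^n,\qquad g\sim\mathcal N(0,I_n),\tag{2}$$
where $z$ and $g$ are independent and $r>0$ is small. We ask how much a program can learn about $g$.

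For a nonzero real polynomial $P$, let $\Phi=\nabla P/P$, and let $H=D\Phi$ be the Hessian of $\log|P|$. Write $k(P)$ for the rank of $H$ over the field of rational functions. The set
$$U=\{g\in\mathbb R^n:\ P(g)\ne0,\ \operatorname{rank}H(g)=k(P)\}$$
is open and has full measure. On $U$, the orthogonal projector $\Pi(g)$ onto $\ker H(g)$ is smooth.

The first lemma says that the factors of $P$, however many there are and whatever their degrees, jointly see only $k(P)$ directions.

**Lemma 3.** *Let $g,h$ be independent standard Gaussian vectors, and put*
$$g'=(I-\Pi(g))g+\Pi(g)h.$$
*Then $g'$ is standard Gaussian. Almost surely, $\Pi(g')=\Pi(g)$ and $p(g')=p(g)$ for every polynomial factor $p$ of $P$.*

*Proof. Step 1: the kernel is constant along itself.* Let $R$ be the symmetric tensor of third derivatives of $\log|P|$. Let $\xi,\eta$ be smooth vector fields on $U$ with values in $\ker H$. Differentiate $H\xi=0$ along an arbitrary vector $a$ and pair the result with $\eta$. This gives $R(a,\xi,\eta)=0$. Differentiating along $\eta$ therefore gives
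$$H\,\partial_\eta\xi=-R(\eta,\xi,\cdot)=0.$$
Taking $\xi=\Pi c$ for constant vectors $c$, we get $(I-\Pi)\partial_\eta\Pi=0$. Since $\partial_\eta\Pi$ is symmetric, it equals $\Pi(\partial_\eta\Pi)\Pi$. That product is zero, as one sees by differentiating $\Pi^2=\Pi$. Hence
$$\partial_u\Pi(g)=0\qquad\text{for all }g\in U,\ u\in\ker H(g).\tag{3}$$

*Step 2: the factors are constant on whole lines.* Fix $g\in U$ and $u\in\ker H(g)$. By (3), $\Pi$ is constant along the integral curve of the field $\Pi(\cdot)u$ through $g$. For small $t$, that curve is thus $g+tu$, and $\Phi$ is constant on it.

The polynomial $q(t)=P(g+tu)$ then satisfies $q'=cq$ for a constant $c$, so $q$ is constant. It follows that $\nabla P(g+tu)$ is also constant for small $t$. Both are polynomials in $t$, and so
$$P(g+tu)=P(g)\neq0,\qquad\Phi(g+tu)=\Phi(g)\qquad\text{for all }t\in\mathbb C.\tag{4}$$
If a product of univariate polynomials is a nonzero constant, each of them is constant. Hence every factor of $P$ is constant on $g+\ker H(g)$. Since $\Phi$ is also constant there, $\ker H(g+u)\supseteq\ker H(g)$. Thus $\Pi(g+u)=\Pi(g)$ whenever $g+u\in U$.

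*Step 3: sliding along the kernel preserves volume.* Fix $h$, and put $\Psi_t(g)=g+t\Pi(g)h$. Let $M$ be the Jacobian matrix of $g\mapsto\Pi(g)h$. By (4), $\Phi$ is holomorphic near $\Psi_t(g)$ and $\Phi\circ\Psi_t=\Phi$ on $U$, for every complex $t$. Differentiating gives
$$H(\Psi_t(g))\,(I+tM)=H(g).$$
Suppose $(I+tM)a=0$ with $a\in\mathbb C^n$. Then $H(g)a=0$, so $Ma=0$ by (3), and therefore $a=0$. The polynomial $\det(I+tM)$ has no complex root, so it is identically $1$.

In particular, $\Psi_{1}$ and $\Psi_{-1}$ are local diffeomorphisms and map almost every point into $U$. By Step 2 they are inverse to each other on open sets of full measure. Hence $\Psi_1$ preserves Lebesgue measure.

*Step 4: resampling.* The two maps
$$L_1(g,h)=(g+\Pi(g)h,\ h),\qquad L_2(g,h)=(g,\ h-\Pi(g)g)$$
preserve Lebesgue measure on $\mathbb R^{2n}$. Almost everywhere they also preserve $\Pi=\Pi(g)$ and the values at $g$ of all factors of $P$. Their composition is
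$$L_1L_2L_1(g,h)=\big((I-\Pi)g+\Pi h,\ (I-\Pi)h-\Pi g\big).$$
This map preserves $\|g\|^2+\|h\|^2$ as well, so it preserves the Gaussian measure. Its first component is $g'$. □

Next we show that a cheap polynomial has small rank near most grid points. We use two classical facts. The first is the exact cheap gradient principle itself.

**Theorem 4.** *(Baur and Strassen, 1983; see Bürgisser et al., 1997, Chapters 7 and 8.)*

*(a) If a polynomial can be computed with $\ell$ multiplications and any number of affine operations, then it and all its first partial derivatives can be computed in the same way with $3\ell$ multiplications.*

*(b) (Bézout's inequality.) The number of isolated complex solutions of a polynomial system is at most the product of the degrees of its nonconstant equations.*

**Lemma 5.** *Let $F_1,F_2,\dots$ be real polynomials in $n$ variables, each computable as in Theorem 4(a) with $\ell$ multiplications, and let $r_i\to0$ be positive. Suppose that for each $z\in\Gamma^n$, suitable scalar multiples of $g\mapsto F_i(z+r_ig)$ converge coefficientwise to a nonzero polynomial $P_z$. Then, for every $k$,*
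$$\#\{z\in\Gamma^n:\ k(P_z)=k\}\le\binom nk8^{\ell}N^{n-k}.$$

*Proof.* The case $k=0$ is trivial. A symmetric matrix of rank $k$ has a nonsingular principal $k\times k$ submatrix. Fix an index set $J$ of size $k$, and fix the coordinates $z_j$ for $j\notin J$. Let $Z$ be the set of grid points with these coordinates for which the principal $J$-minor of the Hessian of $\log|P_z|$ is not identically zero. It suffices to prove $|Z|\le8^\ell$.

For $z\in Z$, consider the rational map on $\mathbb C^n$ given by
$$G_z(g)=\big((\partial_jP_z(g)/P_z(g))_{j\in J},\ (g_j)_{j\notin J}\big).$$
Its Jacobian determinant is that minor. Restrict $G_z$ to the set where $P_z$ and the minor are both nonzero. Its image is constructible and has nonempty interior, so it contains a nonempty Zariski-open set. Since $Z$ is finite, one vector $a\in\mathbb C^n$ lies in all these images. Write $a=G_z(g_z)$ with $g_z$ in the restricted domain.

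Replace $P_z$ by $F_i(z+r_i\,\cdot)$ in the definition of $G_z$. The resulting holomorphic maps converge to $G_z$ uniformly near $g_z$. For large $i$ they therefore take the value $a$, with nonsingular Jacobian, at points $g_{i,z}\to g_z$. Then $z+r_ig_{i,z}$ is an isolated solution of
$$r_i\,\partial_jF_i(x)=a_jF_i(x)\quad(j\in J),\qquad x_j=z_j+r_ia_j\quad(j\notin J).\tag{5}$$
This system is the same for all $z\in Z$. The solutions we have found tend to distinct grid points, so (5) has at least $|Z|$ isolated solutions for large $i$.

Compute $F_i$ and its gradient by Theorem 4(a), and introduce one unknown for the result of each multiplication. These unknowns are polynomial functions of $x$, so isolated solutions stay isolated. The system becomes at most $3\ell$ quadratic equations together with affine ones. Theorem 4(b) gives $|Z|\le2^{3\ell}$. □

We can now prove the structure theorem. The *direction* of a vector $Y$ is $Y/\|Y\|$, or zero if $Y=0$. The programs are allowed to vary with $r$, which will give one hard distribution for all programs.

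**Theorem 6.** *Fix $n$ and $\Gamma$. Let $\mathcal A_1,\mathcal A_2,\dots$ be deterministic programs of uniformly bounded depth with outputs in $\mathbb R^n$, and let $r_i\to0$ be positive. Run $\mathcal A_i$ on $z+r_ig$ as in (2). Along a subsequence, the costs and output directions converge almost surely to limits $\tau$ and $w$, and there is an orthogonal projector $\Pi=\Pi(z,g)$ with the following properties.*

*(a) The number $K=\operatorname{rank}(I-\Pi)$ satisfies $\mathbb EK\le17(\mathbb E\tau+n)/T$.*

*(b) If $h$ is an independent standard Gaussian vector and $g'=(I-\Pi)g+\Pi h$, then $(z,w,\Pi,g')$ has the same distribution as $(z,w,\Pi,g)$.*

In words, the output reflects a $K$-dimensional projection of $g$, and the rest of $g$ is still fresh Gaussian noise.

*Proof.* There are finitely many tree shapes of bounded depth. Passing to a subsequence, we may assume that the programs differ only in their constants.

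Represent each value in the tree by a numerator and a denominator polynomial in $x$, using the usual rules for fractions without cancellation. Each step takes at most three multiplications. We may assume that each of these polynomials is zero for all $i$ or nonzero for all $i$. If a divisor has zero numerator, end that branch with output zero. All remaining denominators are nonzero polynomials.

Let $p^{(i)}$ be one of the nonzero polynomials, and let $z\in\Gamma^n$. Divide $g\mapsto p^{(i)}(z+r_ig)$ by the norm of its coefficient vector. The degrees are bounded and there are finitely many pairs $(p,z)$. Along a further subsequence, all these normalized polynomials converge to nonzero limits $p_z$.

Almost surely no $p_z$ vanishes at $g$. The sign of every value then stabilizes, so the run eventually follows a fixed path $\pi$, and $\tau$ is its length $|\pi|$. Whether this path is $\pi$ depends only on the signs of $p_z(g)$ for the polynomials on $\pi$.

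Consider the output at the end of $\pi$. Each coordinate that is not identically zero is a positive scalar $\kappa_j^{(i)}$, independent of $g$, times a ratio of two normalized polynomials. Put $\kappa^{(i)}_j=0$ for the other coordinates. Unless all coordinates are zero, we may assume that $\kappa^{(i)}/\|\kappa^{(i)}\|$ converges, for each $\pi$ and $z$. The output divided by $\|\kappa^{(i)}\|$ then has a nonzero limit. So the direction converges, and its limit $w$ depends only on $z$, $\pi$ and the values $p_z(g)$ on $\pi$.

Let $F_\pi^{(i)}$ be the product of the nonzero numerators and denominators on $\pi$, including those of the inputs. It has at most $2(|\pi|+n)$ factors, so it can be computed with at most $5(|\pi|+n)$ multiplications. Its rescalings at $z$ converge to $P_{\pi,z}=\prod p_z$. When the limiting path is $\pi$, define $\Pi$ to be the projector associated with $P_{\pi,z}$.

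For fixed $z$ and $\pi$, apply Lemma 3 to $P_{\pi,z}$. Resampling preserves the law of $g$, the projector, and every value $p_z(g)$ on $\pi$. It therefore preserves the event that the path is $\pi$, and it preserves $w$ on that event. Summing over $\pi$ proves (b).

For (a), Lemma 5 gives
$$\mathbb E_z\,N^{k(P_{\pi,z})}\le2^n\cdot2^{15(|\pi|+n)}.$$
The tree branches at most three ways, so $\sum_\pi3^{-|\pi|}\le1$. Consequently,
$$\mathbb E\,2^{TK-17(\tau+n)}\le\sum_\pi2^{-17(|\pi|+n)}\,\mathbb E_z\,N^{k(P_{\pi,z})}\le\sum_\pi4^{-|\pi|}\le1.$$
Jensen's inequality gives (a). □

The following consequence is the form used in the rest of the paper.

**Corollary 7.** *There is $r_0=r_0(n,\Gamma)>0$ with the following property. Run any randomized program on the input (2) with $r\le r_0$. Let $Y\in\mathbb R^n$ be its output, let $\tau$ be its cost, and put $\bar s=\mathbb E\min(\tau,nT)$. Then*
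$$\mathbb E\cos^2(Y,g)\le\frac{12}{n}+\frac{35(\bar s+n)}{nT}.$$

*Proof.* In the setting of Theorem 6, part (b) gives
$$\mathbb E\|\Pi g\|^2=\mathbb E\|\Pi h\|^2=n-\mathbb EK.$$
Thus $\mathbb E\|(I-\Pi)g\|^2=\mathbb EK$. Using (b) again, and the independence of $h$,
$$\mathbb E\langle w,g\rangle^2=\mathbb E\langle w,g'\rangle^2=\mathbb E\langle w,(I-\Pi)g\rangle^2+\mathbb E\|\Pi w\|^2\le\mathbb EK+1.\tag{6}$$

We claim that there is $r_0$ such that, for $r\le r_0$, every deterministic program of depth at most $nT$ has output direction $w$ and cost $\tau$ satisfying
$$\mathbb E\langle w,g\rangle^2\le17(\mathbb E\tau+n)/T+2.\tag{7}$$
Otherwise there would be counterexamples with $r_i\to0$. By Theorem 6 and dominated convergence, their limit would contradict (6) and Theorem 6(a).

Given any deterministic program, stop it after $nT$ steps. This changes the output with probability at most $\bar s/(nT)$. For the stopped program,
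$$\cos^2(w,g)\le\tfrac2n\langle w,g\rangle^2+\mathbf 1\{\|g\|^2<n/2\}.$$
The last event has probability at most $8/n$ by Chebyshev's inequality. Together with (7), this proves the bound for deterministic programs. The bound is affine in $\bar s$, so it passes to mixtures. □

## 3 Automatic Differentiation (AD)

### 3.1 Notation

As usual in AD, $\dot x$ denotes a perturbation of $x$, and $\bar x$ denotes the gradient of a downstream objective with respect to $x$. Forward mode maps input perturbations to output perturbations. Reverse mode maps output gradients to input gradients.

We keep $N=2^T$. From now on, $S$ is an $m\times n$ matrix with independent uniform entries $\pm1/\sqrt m$.

### 3.2 AD for a rounding residual

Let $\Gamma=\{0,\dots,N-1\}$ and
$$\Omega=\{z+\rho:\ z\in\Gamma^n,\ \|\rho\|_1<1/2\}.$$
Each $x\in\Omega$ has a unique such decomposition. We call $\rho=\rho(x)$ its *residual*. The function in Theorem 1 is
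$$f(x,v)=\langle\rho(x),v\rangle.\tag{8}$$
Since $z$ is locally constant, its forward and reverse derivatives are
$$\dot f=\langle\dot x,v\rangle+\langle\rho,\dot v\rangle,\qquad\nabla f=(v,\rho).\tag{9}$$

The residual can also be passed to a regression, as a design matrix with one column. If $\rho\ne0$ and $y=\mathrm{LLS}(\rho,b)$, then
$$y=\frac{\langle\rho,b\rangle}{\|\rho\|^2},\qquad\bar b=\frac{\rho}{\|\rho\|^2}\,\bar y.\tag{10}$$
In both cases, reverse mode has to find the direction of $\rho$.

## 4 Forward Mode AD

### 4.1 Values and derivatives to high accuracy

A sketch of the residual can be computed without computing the residual.

**Lemma 8.** *For $x\in\Omega$ and $\sigma\in\{\pm1\}^n$, the number $\langle\sigma,\rho(x)\rangle$ can be computed exactly at cost $O(n+T)$.*

*Proof.* We have $\langle\sigma,x\rangle=\langle\sigma,z\rangle+\langle\sigma,\rho\rangle$. The first term is an integer of magnitude at most $nN$, and the second has magnitude below $1/2$. Compute $\langle\sigma,x\rangle$, find the nearest integer by binary search in $O(T+\log n)$ steps, and subtract it. □

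*Proof of Theorem 1(a) and (c).* Let $B=\lceil\log_2(\sqrt n/\epsilon)\rceil$. Choosing signs greedily, we can write, in $O(nB)$ steps,
$$v=\sum_{j=1}^B2^{-j}\sigma^{(j)}+u,\qquad\sigma^{(j)}\in\{\pm1\}^n,\quad\|u\|_\infty\le2^{-B}.$$
Use Lemma 8 to compute $\sum_j2^{-j}\langle\sigma^{(j)},\rho\rangle$. The error is at most $2^{-B}\|\rho\|_1\le\epsilon\|\rho\|$, and $\|\rho\|=\|\nabla_vf\|<1$. By (9), the same procedure applied to $\dot v$ gives $\dot f$.

For (c), round each coordinate of $x$ by binary search in $O(T)$ steps. □

### 4.2 A function defined everywhere

The function (8) has a disconnected domain, and its evaluation uses branching. Neither feature is needed if we allow the polynomial dependence on $1/\epsilon$ that is usual in sketching. Define
$$\varphi(x)=1-\prod_{j=1}^n\cos\alpha_j,\qquad\alpha_j=8N\arctan x_j.\tag{11}$$
With $\zeta_j=(1+\mathrm ix_j)/(1-\mathrm ix_j)$, we have $\cos\alpha_j=\operatorname{Re}\zeta_j^{4N}$. So $\varphi$ is a rational function with no real poles.

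**Lemma 9.** *For uniform $\sigma\in\{\pm1\}^n$, the random variable*
$$X=1-\operatorname{Re}\Big(\prod_j\zeta_j^{\sigma_j}\Big)^{4N}$$
*can be computed at cost $O(n+T)$ without branching on $x$. For every $x\in\mathbb R^n$ it satisfies $\mathbb EX=\varphi(x)$ and $\mathbb EX^2\le36\,\varphi(x)^2$. Hence $\varphi$ can be approximated within a factor $1\pm\epsilon$, with probability $0.99$, at cost $O((n+T)/\epsilon^2)$.*

*Proof.* Form the product and square it $T+2$ times. Since $X=1-\cos\langle\sigma,\alpha\rangle$, independence of the signs gives $\mathbb EX=\varphi$.

Write $\alpha_j=\pi k_j+\gamma_j$ with $k_j\in\mathbb Z$ and $|\gamma_j|\le\pi/2$. If $\sum_jk_j$ is odd, then $\varphi\ge1$ while $X\le2$.

If the sum is even, then $X=1-\cos\langle\sigma,\gamma\rangle\le\min(2,\langle\sigma,\gamma\rangle^2/2)$. Since $\mathbb E\langle\sigma,\gamma\rangle^4\le3\|\gamma\|^4$, we get $\mathbb EX^2\le4\min(1,\|\gamma\|^2)^2$. The inequality $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$ gives
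$$\varphi\ge1-e^{-\|\gamma\|^2/2}\ge\tfrac13\min(1,\|\gamma\|^2).$$
This proves the second-moment bound. For the last claim, average $O(1/\epsilon^2)$ independent copies and apply Chebyshev's inequality. □

## 5 Reverse Mode AD

### 5.1 "Sketch and Differentiate"

By Lemma 8, the sketched regression $\mathrm{LLS}(S\rho,Sb)$ can be computed from $x$ and $b$ at cost $O(m(n+T))$. Reverse AD of this program returns
$$\bar b_S=\frac{S^{\mathrm T}S\rho}{\|S\rho\|^2}\,\bar y,$$
taken to be zero if $S\rho=0$. Comparing with (10), its angle to $\bar b$ is the angle between $S^{\mathrm T}S\rho$ and $\rho$.

**Lemma 10.** *The vector $Y=S^{\mathrm T}S\rho$ can be computed at cost $O(m(n+T))$. For $\rho\ne0$,*
$$\mathbb EY=\rho,\qquad\mathbb E\|Y\|^2=\frac{m+n-1}{m}\|\rho\|^2,\qquad\mathbb E\cos^2(Y,\rho)\ge\frac m{m+n-1}.$$

*Proof.* The vector $Y$ is the average of $m$ independent copies of $\sigma\langle\sigma,\rho\rangle$. Each has mean $\rho$ and second moment $n\|\rho\|^2$, which gives the two identities.

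For any unbiased estimator $Y$ of $\rho$, apply Cauchy–Schwarz to $\|\rho\|=\mathbb E[\|Y\|\cos(Y,\rho)]$. This gives
$$\mathbb E\|Y\|^2\cdot\mathbb E\cos^2(Y,\rho)\ge\|\rho\|^2,\tag{12}$$
and the last claim follows. □

This estimate is poor unless $m$ is comparable to $n$. We now show that no other method does better.

### 5.2 "Differentiate and Sketch", and every other method

*Proof of Theorem 1(b).* Set $v=0$, so that $\nabla f=(0,\rho)$. Discarding the first block of the output can only increase its squared cosine with this vector. We may therefore treat $Y$ as an estimate of $\rho$.

Choose $r\le r_0$ so small that the input (2) lies outside $\Omega$ with probability at most $1/(2nT)$. Then $\bar s\le s+O(1)$. When $\|rg\|_1<1/2$ we have $\rho=rg$, and for small $r$ this event has probability at least $1/2$. Conditioning on it at most doubles the bound of Corollary 7. Hence some $x\in\Omega$ with $\rho\ne0$ satisfies (1). □

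The hard distribution does not depend on the program, and under it $\|\nabla f\|$ is concentrated around $r\sqrt n$. After rescaling $f$, the separation therefore holds for absolute error as well.

**Corollary 11.** *Let $T\ge n$ and $1\le m\le n$. Suppose a randomized program has expected cost at most $mT$ on $\Omega$. Then at some input with $\rho\neq0$,*
$$\mathbb E\cos^2(Y,\rho)=O(m/n).$$
*If the program is unbiased, then at that input $\mathbb E\|Y\|^2=\Omega(n/m)\,\|\rho\|^2$. Sketch and differentiate attains both bounds at cost $O(mT)$, up to constant factors. The bound on the angle holds equally for estimates of $\bar b$ in (10).*

*Proof.* The preceding proof gives (1) for estimates of $\rho$, and its right side is now at most $3Cm/n$. The second-moment bound follows from (12), and Lemma 10 gives the matching estimator. Finally, $\bar b$ is parallel to $\rho$. □

This is consistent with the positive result of Liao et al. (2020). Their differentiate-and-sketch rule multiplies by the unsketched matrix $A$, which is cheap when $A$ is stored. Here the forward pass never forms $A=\rho$. Corollary 11 shows that an accurate backward pass costs as much as forming it.

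The same obstruction holds for the function (11).

**Theorem 12.** *For every randomized program whose expected cost is at most $s$ on $\mathbb R^n$, there is an input with $\nabla\varphi\neq0$ at which*
$$\mathbb E\cos^2(Y,\nabla\varphi)\le C\Big(\frac1n+\frac{s+n}{nT}\Big).$$

*Proof.* Use the grid $\Gamma=\{\tan(\pi a/(4N)):\ a=0,\dots,N-1\}\subset[0,1)$. On $\Gamma^n$, every $\alpha_j$ is a multiple of $2\pi$. Put $B_x=\operatorname{diag}\big((1+x_j^2)^{-2}\big)$. From
$$\partial_j\varphi=\frac{8N}{1+x_j^2}\,\sin\alpha_j\prod_{l\ne j}\cos\alpha_l$$
we obtain $\nabla\varphi(z+rg)/r\to64N^2B_zg$ as $r\to0$.

The diagonal entries of $B_z$ lie in $[1/4,1]$, and $\langle Y,B_zg\rangle=\langle B_zY,g\rangle$. Hence
$$\cos^2(Y,B_zg)\le16\cos^2(B_zY,g).$$
Also $B_{z+rg}\to B_z$. For fixed $z$ and $g\neq0$, the errors in the cosines caused by these two limits tend to zero uniformly in $Y$. Dominated convergence gives, for all small $r$ and every program,
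$$\mathbb E\cos^2(Y,\nabla\varphi(x))\le16\,\mathbb E\cos^2(B_xY,g)+1/n.$$
Computing $B_xY$ takes $O(n)$ further steps. Apply Corollary 7 to the extended program, noting that $\nabla\varphi(x)\neq0$ almost surely. □

With $T=n$, a constant-factor approximation of $\varphi$ costs $O(n)$, while its gradient costs $\Omega(n^2)$. With $T=\lceil\log_2n\rceil$, the function has polynomial degree, and the two costs are $O(n)$ and $\Omega(n\log n)$.

## 6 Related work

The question comes from Liao et al. (2020). Other work on AD and approximation studies particular transformations, such as differentiating iterative methods (Gilbert, 1992) and randomizing the backward pass (Oktay et al., 2021; Bakong et al., 2026). The estimator in Lemma 10 is also the forward gradient of Baydin et al. (2022), and its variance is well known. Kakade and Lee (2018) and Bolte et al. (2023) extend the cheap gradient principle to exactly evaluated nonsmooth programs. The latter also prove hardness results for subgradients at points of nonsmoothness. It is elementary that a gradient needs many *black-box* evaluations, but that says nothing about algorithms that see the code and the data. We know of no earlier unconditional polynomial gap between the arithmetic costs of approximate values and approximate gradients.

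Lower bounds from Bézout's inequality go back to Strassen (1973) and Baur and Strassen (1983). For deterministic programs, an $\Omega(nT)$ bound on approximating $\rho$ follows from the component counting of Ben-Or (1983), because such a program can test whether $\rho=0$. That argument fails for randomized programs. By Lemma 8, a few random sign vectors perform the same test at cost $O(n+T)$. Bürgisser et al. (1993) found a similar gap for other equality tests.

The closest randomized lower bounds are those of Grigoriev et al. (1996) and Grigoriev (1999), for exactly recognizing hyperplane arrangements and polyhedra. From that line of work we take the idea of studying the product of the tested polynomials infinitesimally close to many special points. Those proofs use the fact that an exact algorithm must test polynomials that vanish on prescribed hyperplanes. An approximation algorithm need not do so, and we use Hessian rank and resampling instead.

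The flatness of the fibers of a degenerate gradient map, in Steps 1 and 2 of Lemma 3, is classical (Hartman and Nirenberg, 1959). The associated translations go back to Gordan and Noether (1876). Theorem 6 is similar in spirit to the reduction of turnstile streaming algorithms to linear sketches by Li et al. (2014), though it concerns time rather than space. The estimator in Lemma 9 is an instance of Fourier sampling, as used by Aharonov and Regev (2005).

## 7 Discussion and Future Work

Exact computation always admits a cheap gradient. Approximate computation does not, even when its cost grows only logarithmically with the inverse error. A differentiable library that contains sketched routines therefore cannot rely on a general reverse-mode rule that is both fast and accurate. Such rules must use the structure of the particular routine, as the rule for regression does.

Our lower bounds hold in the unit-cost arithmetic model, the model in which the cheap gradient principle is proved. They do not allow square roots, rounding or trigonometric functions as unit-cost primitives, and unit-cost rounding would make (8) easy. The hard inputs are also extremely close to the grid, and our compactness argument gives no explicit value of $r_0$. It would be useful to obtain the same bounds for inverse-polynomial $r$.

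We do not prove a separation in bit complexity, but the construction suggests a candidate. Linearly homomorphic time-lock puzzles (Malavolta and Thyagarajan, 2019) let one recover an integer combination of $n$ hidden numbers by solving a single puzzle, just as in Lemma 8. A separation would then require that solving many puzzles together is not much cheaper than solving them separately, which is a cryptographic assumption.

Finally, our high-accuracy example has a disconnected domain, while our everywhere-smooth example has cost polynomial in $1/\epsilon$. Whether a single example can be both smooth on a convex domain and cheap to evaluate at high accuracy remains open.
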